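\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\Ent}{Ent}

\title{From laws to paths: stability and compactness for Brownian motion
under feedback controls of bounded energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Brownian motions in $\R^d$ steered by Borel feedback controls of bounded
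expected quadratic energy, with the same square integrable initial value and the same
additive noise. We prove that a weak distance between the laws of two such processes
controls the distance between their paths. No regularity of the controls is assumed.
If the initial law has finite entropy and the two-time marginals are
$\varepsilon$-close, then the paths stay within $\varepsilon^{\alpha}$ of each other,
where $\alpha=\alpha(d)>0$, outside an event of probability
$O(1/\log(1/\varepsilon))$. For $d\ge2$ this order is optimal over the class.
Without the entropy assumption we obtain the order $1/\sqrt{\log(1/\varepsilon)}$.
Closeness may also be measured by a Mat\'ern maximum mean discrepancy between marginals
and fluxes. It follows that these processes form a compact set for convergence in
probability, and that on this set convergence in law implies convergence in
probability. We apply this to the existence of optimal feedback controls for lower
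semicontinuous path-dependent costs, and to the kernel-based approximation of
Schr\"odinger bridges.
\end{abstract}

\section{Introduction}\label{sec:1}

Write $\mathbb{W}^d=C([0,1],\R^d)$, with the supremum norm $\|\cdot\|$. Given
probability measures $\mu_0,\mu_1$ on $\R^d$, let $P$ be the law of a Brownian motion
started from $\mu_0$. Schr\"odinger's problem is
\begin{equation}\tag{S}
 H^*:=\inf\{H(Q|P): Q_0=\mu_0,\ Q_1=\mu_1\},
\end{equation}
where $H$ is the relative entropy and $Q_t$ is the time-$t$ marginal of a law $Q$ on
$\mathbb{W}^d$. Nakano \cite{nak} approximates (S), also for more general reference
diffusions, by minimizing the energy $\E\int_0^1|u(t,X_t)|^2dt$ plus a kernel penalty
on the law of $X_1$ over feedback controls $u$, where
\begin{equation}\label{eq:1.1}
 X_t=X_0+\int_0^tu(s,X_s)ds+W_t,\quad 0\le t\le1 .
\end{equation}
He shows that the laws of nearly optimal states converge weakly to the solution of
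(S). Other penalties are studied by Garg et al.~\cite{gzz} and Ma et al.~\cite{mtx}.

The theory in \cite{nak} concerns laws, and the only a priori bound that it supplies
is on the energy. Its algorithm produces something finer, a neural stochastic
differential equation (SDE), that is, a map from $(X_0,W)$ to a path. This raises two
questions. If two controls of bounded energy generate nearly the same law, do they send
the same noise to nearly the same path? Is a weak limit of such laws still generated by
a feedback control? Neither is obvious. The Markov property is not closed under weak
convergence, and for controls with memory the first answer is negative
(Section \ref{sec:4.2}).

Let us recall what is known. For uniformly bounded feedback controls, compactness in
law is classical (see Borkar \cite{bor}). Backhoff-Veraguas et al.~\cite{bkr} show
that the weak topology agrees with that of the synchronous coupling on laws of SDEs
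with equi-Lipschitz coefficients. The closest result to ours is due to Galeati and Ling
\cite{gl}. They bound the distance between two solutions by a negative Sobolev norm of
the difference of the drifts, for drifts in the Krylov--R\"ockner class \cite{kr}:
$L^q_tL^p_x$ with $d/p+2/q<1$. For critical and for form-bounded drifts, strong
solutions are constructed by compactness on Wiener space in R\"ockner and Zhao
\cite{rz} and Kinzebulatov and Madou \cite{km}. Strong solvability can fail in
$L^\infty_tL^d_x$ (Luo and Zhao \cite{lz}) and in every H\"older class of negative
order (Hess-Childs and Rowan \cite{hr}). An energy bound implies none of the hypotheses
of the positive results. For instance, when $X_0$ has a bounded density it allows every
divergence-free drift in $L^2_tL^2_x$. That class is supercritical, and the results of
Hao and Zhang \cite{hz} and Gr\"afner and Perkowski \cite{gp} on it concern weak
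solutions.

We answer both questions affirmatively for the additive noise equation \eqref{eq:1.1}.
Suppose that $X$ and $X'$ have the same noise and initial value, and that their
energies and the second moment and entropy of the initial law are at most
$\Lambda\ge1$. If their laws are within $\varepsilon<1$ in Wasserstein distance, then
Theorem \ref{thm:3.1} gives
\begin{equation}\label{eq:1.2}
 \PP(\|X-X'\|>\varepsilon^{\alpha})\le\frac{C\Lambda}{\log(1/\varepsilon)},
\end{equation}
where $C,\alpha>0$ depend only on $d$. Thus, if some coupling brings the two processes
close, even an anticipating one, then so does the synchronous coupling. The order
$1/\log(1/\varepsilon)$ is optimal for $d\ge2$. A weaker rate holds for every initial
law with finite second moment, including Dirac and empirical measures. We deduce that
the solutions with a given square integrable initial value and bounded energy form a
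compact set for convergence in probability (Theorem \ref{thm:3.3}). As a by-product,
each of them is a strong solution. We do not treat state-dependent diffusion
coefficients, and we do not try to optimize $\alpha$.

The proof estimates the logarithm of the distance between two solutions by maximal
functions, following Crippa and De Lellis \cite{cd} (see Champagnat and Jabin \cite{cj}
for SDEs). Those works need Sobolev regularity of the drift. Instead, we write the
stretching rate as a divergence in the direction of the shared noise, by a formula of
Bogovskii's type \cite{bog}, and we bound such divergences by the entropy of the pair.
This bound is a form of the time reversal arguments of F\"ollmer \cite{fol} and Lyons
and Zheng \cite{lyz}. Its use here was suggested by the identity between Fisher
information and Lyapunov exponents in Bedrossian et al.~\cite{bbp}.

Section \ref{sec:2} introduces the distances between laws. Section \ref{sec:3} states
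the main estimate and derives its consequences. Section \ref{sec:4} gives two examples,
and Section \ref{sec:5} proves the estimate.

Throughout, $C$ is a constant that may change from line to line. It depends only on
$d$, and on the kernel when one is involved. We put $\Ent(\mu)=\int\mu\log\mu\,dx$ if
$\mu$ has a density, denoted by the same letter, and $\Ent(\mu)=\infty$ otherwise. Its
positive part is $\Ent^+$. We fix a smooth probability density $\eta$ supported in the
unit ball and put $\eta_r=r^{-d}\eta(\cdot/r)$. Convolutions, and the Hardy--Littlewood
maximal function $Mk$ of $|k|$, are taken in the space variable. Recall that
$\|Mk\|_{L^2}\le C\|k\|_{L^2}$.

\section{Hilbert space embeddings of marginals and fluxes}\label{sec:2}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space
$(\Omega,\mathcal{F},\{\mathcal{F}_t\},\PP)$ satisfying the usual conditions. A
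\emph{controlled diffusion} is a continuous adapted process $X$ that satisfies
\eqref{eq:1.1} for some Borel function $u:[0,1]\times\R^d\to\R^d$, with
\[
 \E|X_0|^2<\infty,\qquad J(X):=\E\int_0^1|u(t,X_t)|^2dt<\infty .
\]
For $\Lambda\ge1$, let $\cX_\Lambda$ be the set of those with
$\E|X_0|^2+J(X)\le\Lambda$. Let $\rho_t$ be the law of $X_t$, put
$m_t=u(t,\cdot)\rho_t$, and call $j_t=\int_0^tm_sds$ the \emph{flux}. Since
\[
 \int\varphi\,dj_t=\E\int_0^t\varphi(X_s)dX_s
\]
for bounded $\varphi$, the flux depends only on the law of $X$. Objects attached to a
second process $X'$ carry a prime. For $X\in\cX_\Lambda$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:2.1}
\begin{gathered}
 \E\|X\|^2\le C\Lambda,\qquad \E|X_t-X_s|^2\le C\Lambda|t-s|,\\
 \int_0^1|m_t|(\R^d)^2dt\le\Lambda,\qquad \int(1+|x|)\,d(\rho_t+|j_t|)\le C\Lambda .
\end{gathered}
\end{equation}

Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal{H}$. We use two
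conditions.
\begin{enumerate}
\item[(A1)] $K(x,y)=\Phi(x-y)$, where $\Phi$ is real, even, continuous and integrable,
and its Fourier transform $\widehat\Phi$ is integrable and positive.
\item[(A2)] (A1) holds, and $\widehat\Phi(\zeta)\ge c_0(1+|\zeta|^2)^{-k}$ for some
$c_0>0$ and $k\in\mathbb{N}$.
\end{enumerate}
The first is the condition used in \cite{nak}, and it covers the Gaussian kernel.
Mat\'ern kernels satisfy the second. For a finite signed or vector measure $\nu$, let
$\|\nu\|_K$ be the supremum of $|\int\varphi\,d\nu|$ over the unit ball of
$\mathcal{H}$. For a difference of probability measures this is the maximum mean
discrepancy \cite{sri}; for kernel norms of vector measures see \cite{vg}. Under (A1),
$\|\nu\|_K=0$ forces $\widehat\nu=0$, and so $\nu=0$. Let $\|\nu\|_*$ be the same
supremum over the $1$-Lipschitz real functions bounded by $1$. Define
\begin{align*}
 \sd(X,X')&=\sup_t\big(\|\rho_t-\rho'_t\|_*+\|j_t-j'_t\|_*\big),\\
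 \gamma_K(X,X')&=\sup_t\big(\|\rho_t-\rho'_t\|_K+\|j_t-j'_t\|_K\big),\\
 \beta(X,X')&=\sup_{s,t}\big\|\PP(X_s,X_t)^{-1}-\PP(X'_s,X'_t)^{-1}\big\|_*,\\
 \cW(X,X')&=\inf\E\big[\|\tilde X-\tilde X'\|\wedge1\big],
\end{align*}
where the infimum runs over all couplings of the laws of $X$ and $X'$. All four
quantities depend only on these two laws, and $\beta\le2\cW$.

\begin{prop}\label{prop:2.1}
On $\cX_\Lambda$ we have $\sd\le C\Lambda\beta^{1/4}$. Under $(A2)$ we also have
$\sd\le C\Lambda\gamma_K^{\theta}$, where $\theta=1/(k+1+d/2)$.
\end{prop}
\begin{proof}
Let $\varphi$ be $1$-Lipschitz and bounded by $1$. Divide $[0,t]$ into $n$ equal
intervals with endpoints $t_i$, and let $\pi_n$ be the projection onto the ball of
radius $\sqrt n$. In $\E\int_0^t\varphi(X_s)u(s,X_s)ds$, replace $\varphi(X_s)$ by its
value at the left endpoint of the interval, and then use
$|x-\pi_nx|\le|x|^2/\sqrt n$. By \eqref{eq:2.1},
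\[
 \Big|\int\varphi\,dj_t-\sum_i\E\big[\varphi(X_{t_i})\pi_n(X_{t_{i+1}}-X_{t_i})\big]\Big|
 \le\frac{C\Lambda}{\sqrt n}.
\]
The function $\varphi(x)\pi_n(y-x)$ has supremum and Lipschitz constant at most
$C\sqrt n$. Hence $\sd\le C(\Lambda n^{-1/2}+n^{3/2}\beta)$. Take
$n=\lceil\beta^{-1/2}\rceil$, or let $n\to\infty$ if $\beta=0$.

Under (A2), the Sobolev space $H^k$ embeds continuously in $\mathcal{H}$. Let
$\chi\in C_c^\infty$ equal $1$ on the unit ball. For $0<r\le1$, the function
$\varphi_r=(\varphi*\eta_r)\chi(r\,\cdot)$ satisfies
$|\varphi-\varphi_r|\le Cr(1+|x|)$ and $\|\varphi_r\|_{H^k}\le Cr^{-k-d/2}$. Thus
$\sd\le C(\Lambda r+r^{-k-d/2}\gamma_K)$ by \eqref{eq:2.1}. If $\gamma_K\le1$, optimize
in $r$. Otherwise use $\sd\le C\Lambda$.
\end{proof}

\section{Pathwise stability from weak distances}\label{sec:3}

\subsection{The main estimate}

All controlled diffusions in this section are driven by the same $W$.

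\begin{thm}\label{thm:3.1}
There exist $C$ and $N$, depending only on $d$, with the following property. Let
$X,X'\in\cX_\Lambda$ and $\delta\in(0,1]$ satisfy
\[
 \E|X_0-X'_0|\le\delta,\qquad \sd(X,X')\le\delta^N,
\]
and put $h=\min\{\log(1/\delta),\ \Ent^+(\rho_0)+\Ent^+(\rho'_0)\}$. Then
\begin{equation}\label{eq:3.1}
 \E\log\Big(1+\frac{\|X-X'\|}{\delta}\Big)\le C\sqrt{\Lambda(\Lambda+h)} .
\end{equation}
The same statement holds with $\beta$ or $\cW$ in place of $\sd$. Under $(A2)$ it
holds with $\gamma_K$, and then $C$ and $N$ also depend on $K$.
\end{thm}

The proof is in Section \ref{sec:5}. Suppose that $X_0=X'_0$ and that one of these
distances is at most $\varepsilon\in(0,1)$. Take $\delta=\varepsilon^{1/N}$ and
$\alpha=1/(2N)$. Markov's inequality yields
\begin{equation}\label{eq:3.2}
 \PP(\|X-X'\|>\varepsilon^\alpha)\le
 \begin{cases}
 C\Lambda/\log(1/\varepsilon)&\text{if }\Ent(\rho_0)\le\Lambda,\\[2pt]
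 C\sqrt{\Lambda/\log(1/\varepsilon)}&\text{in general}.
 \end{cases}
\end{equation}
The same bounds follow for $\E[\|X-X'\|\wedge1]$.

The proof of Theorem \ref{thm:3.1} also gives the following result, which lets us
realize limit laws with the given noise.

\begin{prop}\label{prop:3.2}
Let $\{\rho_t\}_{0\le t\le1}$ be a weakly continuous family of probability measures
such that
\begin{equation}\label{eq:3.3}
 \partial_t\rho+\nabla\cdot(u\rho)=\tfrac12\Delta\rho,\qquad
 \int|x|^2d\rho_0+\int_0^1\!\!\int|u|^2d\rho_t\,dt<\infty,
\end{equation}
the equation holding in the sense of distributions. Let $\xi\sim\rho_0$ be
$\mathcal{F}_0$-measurable. Then there is exactly one controlled diffusion with initial
value $\xi$ and control $u$. It has marginals $\rho_t$ and is adapted to the completed
filtration generated by $\xi$ and $W$.
\end{prop}

In particular, two controlled diffusions with the same initial value generate the same
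filtration. Their joint law is therefore a bicausal coupling, and the right-hand side
of \eqref{eq:3.2} also bounds the adapted Wasserstein distance with cost
$\|\cdot\|\wedge1$.

\subsection{Compactness and McKean--Vlasov control}

Fix a square integrable $\mathcal{F}_0$-measurable $\xi$, and put
$\cX_\Lambda(\xi)=\{X\in\cX_\Lambda:X_0=\xi\}$.

\begin{thm}\label{thm:3.3}
The set $\cX_\Lambda(\xi)$ is compact for convergence in probability in
$\mathbb{W}^d$. In particular, the set of its laws is weakly compact. If $K$ satisfies
$(A1)$, the following are equivalent for $X^n,X\in\cX_\Lambda(\xi)$:
\begin{enumerate}
\item[\rm(a)] $\|X^n-X\|\to0$ in probability;
\item[\rm(b)] $X^n\to X$ in law on $\mathbb{W}^d$;
\item[\rm(c)] $(X^n_s,X^n_t)\to(X_s,X_t)$ in law for all $s,t$;
\item[\rm(d)] $\gamma_K(X^n,X)\to0$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $X^n\in\cX_\Lambda(\xi)$. By \eqref{eq:2.1} and Prohorov's theorem, the curves
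$t\mapsto(\rho^n_t,j^n_t)$ are equicontinuous for $\|\cdot\|_*$ and take values in a
compact set. Along a subsequence they converge uniformly to a curve $(\rho_t,j_t)$.
Let $\varphi=\sum_i1_{(t_i,t_{i+1}]}\varphi_i$, where the $\varphi_i$ are bounded
Lipschitz vector fields. The Cauchy--Schwarz inequality passes to the limit and gives
\[
 \Big|\sum_i\int\varphi_i\cdot d(j_{t_{i+1}}-j_{t_i})\Big|^2
 \le(\Lambda-\E|\xi|^2)\int_0^1\!\!\int|\varphi|^2d\rho_t\,dt .
\]
By the Riesz representation theorem, $j_t=\int_0^tu\rho_s\,ds$ for some Borel $u$ with
$\iint|u|^2d\rho_t\,dt\le\Lambda-\E|\xi|^2$. The Fokker--Planck equation is linear in
$(\rho,j)$, so it also passes to the limit. Proposition \ref{prop:3.2} provides
$X^\infty\in\cX_\Lambda(\xi)$ with marginals $\rho$ and flux $j$. Along the
subsequence $\sd(X^n,X^\infty)\to0$, and \eqref{eq:3.2} gives convergence in
probability. This proves compactness.

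Clearly (a) implies (b), and (b) implies (c). By Proposition \ref{prop:2.1}, (a) also
implies $\sd(X^n,X)\to0$. The unit ball of $\mathcal{H}$ is bounded and uniformly
equicontinuous, so mollification approximates it uniformly by equi-Lipschitz
functions. With \eqref{eq:2.1} this gives (d). Finally, assume (c) or (d), and let
$X'$ be a limit in probability of a subsequence. Then $\beta(X,X')=0$ or
$\gamma_K(X,X')=0$. In both cases $\sd(X,X')=0$, whence $X=X'$ by \eqref{eq:3.2}.
Compactness now gives (a).
\end{proof}

\begin{cor}\label{cor:3.4}
Let $G$ be a functional of $X$ that is bounded below and lower semicontinuous for
convergence in probability. Then $J+G$ attains its infimum over the controlled
diffusions with initial value $\xi$.
\end{cor}
\begin{proof}
The sublevel sets of $J$ are compact by Theorem \ref{thm:3.3}. Hence so are those of
$J+G$.
\end{proof}

For example, $G$ may be any nonnegative, weakly lower semicontinuous function of the
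joint law of $(X,W)$, with no convexity. The usual way to produce an optimal feedback
control is Markovian projection. It preserves only one-time marginals, so it does not
apply to such costs.

\begin{cor}\label{cor:3.5}
Assume the hypotheses of \cite[Theorem 3.1]{nak} with a standard Brownian reference
process, and let $u_n$ be the nearly optimal controls considered there. Let $X^n$ be
the controlled diffusion with control $u_n$ and initial value $\xi\sim\mu_0$. There is
a controlled diffusion $X^*$, with control $u^*$, whose law solves $(S)$ and such that
\[
 \E\|X^n-X^*\|^2\le\E\int_0^1|u_n(t,X^n_t)-u^*(t,X^*_t)|^2dt\to0 .
\]
\end{cor}
\begin{proof}
The processes $X^n$ exist by Proposition \ref{prop:3.2}, and they have the laws
considered in \cite{nak} by (F2) below. That theorem and its proof show that these laws
converge weakly to the solution of (S) and that $\limsup J(X^n)\le2H^*$. By Theorem
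\ref{thm:3.3}, $X^n$ converges in probability to a controlled diffusion $X^*$. The
drift processes are bounded in $L^2(dt\times d\PP)$ and their primitives converge, so
they converge weakly to the drift of $X^*$. Since $2H^*\le J(X^*)$ by (F1) below, the
convergence is strong.
\end{proof}

\section{Examples}\label{sec:4}

\subsection{Alternating shears: the logarithm is optimal}

The next result shows that the order $1/\log(1/\varepsilon)$ in \eqref{eq:1.2} cannot
be improved, for any choice of $\alpha>0$. Alternating shears are a standard way to
separate trajectories; see \cite{hr} and the references there.

\begin{prop}\label{prop:4.1}
Let $d\ge2$. There exist $\Lambda\ge1$ and $c_0>0$ such that, for all large $n$, some
probability space carries $X,X'\in\cX_\Lambda$ with $X_0=X'_0$, $\Ent(\rho_0)\le0$, and
\[
 \cW(X,X')\le e^{-n/2},\qquad \PP\big(\|X-X'\|\ge c_0n^{-1/2}\big)\ge c_0/n .
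\]
\end{prop}
\begin{proof}
Step (i). For a scalar Brownian motion $B$, put
$\chi_\phi=\int_0^1\cos(\phi+B_s)ds$. Given the bridge $B_s-sB_1$, the variable
$\chi_\phi$ is the Fourier transform, evaluated at $B_1$, of a nonzero bounded function
on $[-1,1]$. This transform is analytic and not constant, so $\chi_\phi$ has no atoms.
By compactness there is $r\in(0,1)$ with $\PP(|\chi_\phi-y|\le r)\le1/10$ for all
$\phi,y\in\R$. Fix $A\ge8/r^2$ so large that
$0.8\log(Ar^2/8)-0.4\log(1+A)\ge1$.

Step (ii). Put $\ell=(4n)^{-1/2}$ and $\varepsilon=e^{-n/2}$. Divide $[1/2,1]$ into
$2n$ intervals of length $\ell^2$. Let $v=0$ before time $1/2$, and let
\[
 v=\frac A\ell\sin\Big(\frac{x_1}\ell\Big)e_2\ \text{ on odd intervals},\qquad
 v=\frac A\ell\sin\Big(\frac{x_2}\ell\Big)e_1\ \text{ on even intervals}.
\]
Let $z$ be the difference of the solutions with drifts
$v+\varepsilon e_11_{\{t<1/2\}}$ and $v$, started from any common point. At time $1/2$
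we have $z=\varepsilon e_1/2$. Over an odd interval $z_1$ is constant, and $z_2$
changes by $2A\ell\sin(z_1/2\ell)\chi$. Given the past, $\chi$ has the law of some
$\chi_\phi$. Even intervals are symmetric. Hence $\lambda=\max(|z_1|,|z_2|)$ changes
over one interval by at most a factor $1+A$, in either direction.

Suppose that $\lambda\le\ell/(1+A)$ at the start of an odd interval. Note that
$|2\ell\sin(y/2\ell)|\ge|y|/2$ for $|y|\le\ell$. If $|z_1|\le\lambda/(2A)$, the new
value of $|z_2|$ is at least $\lambda/2$. Otherwise it is at least $r\lambda/4$ with
conditional probability at least $0.9$. So after the following even interval,
$|z_1|\ge Ar^2\lambda/8$ with conditional probability at least $0.8$. By the choice of
$A$, the increment of $\log\lambda$ over the two intervals has conditional mean at
least $1$, and it is bounded. The initial value is $\log\lambda=-n/2-\log2$. By Azuma's
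inequality, $\lambda$ exceeds $\ell/(1+A)$ at some time with probability tending to
$1$, uniformly in the starting point.

Step (iii). Let $X_0$ be uniform on $[0,1]^d$ with probability $1-1/n$, and uniform on
$[0,1]^d+(A+3)\sqrt n\,e_1$ otherwise. Its density is at most $1$ and its second moment
is bounded in $n$. Let $\psi(x_1)\in[0,1]$ be Lipschitz, equal to $0$ for
$x_1\le\sqrt n$ and to $1$ for $x_1\ge\sqrt n+1$. Let $X$ and $X'$ have the controls
$\psi v$ and $\psi v+\varepsilon e_11_{\{t<1/2\}}$.

The event $\{\|W\|\le\sqrt n-2\}$ has probability at least $1-C/n$. On it, paths from
the first cube stay in $\{\psi=0\}$. Paths from the second stay in $\{\psi=1\}$,
because $|v|\le2A\sqrt n$. Thus both energies are bounded in $n$, and Step (ii) gives
the lower bound on the probability. The relative entropy of the two laws is
$\varepsilon^2/4$. So their total variation distance, and hence $\cW$, is at most
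$\varepsilon$.
\end{proof}

\subsection{Controls with memory}\label{sec:4.2}

Let $s_n=\operatorname{sign}\sin(nW^1_{1/2})$ and $X^n_t=W_t+(t-1/2)^+s_ne_1$. The
drift is bounded by $1$ and is a function of the past of $X^n$. The laws converge
weakly, since $s_n$ is asymptotically a fair sign independent of $W$. No subsequence
converges in probability, since $|s_n|=1$ and $s_n\to0$ weakly in $L^2$. Thus Theorems
\ref{thm:3.1} and \ref{thm:3.3} need the feedback structure.

\section{Proof of Theorem \ref{thm:3.1}}\label{sec:5}

We use three known facts about weak solutions of \eqref{eq:1.1}.
\begin{enumerate}
\item[(F1)] The relative entropy of the law of a solution, with respect to Brownian
motion with the same initial law, is at most $\frac12\E\int_0^1|u(t,X_t)|^2dt$
(see \cite{fol}).
\item[(F2)] Among solutions with $\int_0^1|u(t,X_t)|^2dt<\infty$ a.s., the law of
$(X,W)$ is determined by $u$ and the initial law \cite[Proposition 5.3.10]{ks}.
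\item[(F3)] A weakly continuous probability solution of the equation in
\eqref{eq:3.3} with $\iint|u|\,d\rho_t\,dt<\infty$ is the family of marginals of a weak
solution \cite[Theorem 2.5]{tre}.
\end{enumerate}

\begin{defn}
A Borel field $v(t,x)$ is \emph{locally regular} if it is smooth in $x$ and, on every
ball, $v$ and each of its spatial derivatives are bounded by a function in $L^2(0,1)$.
A controlled diffusion is \emph{regular} if its control is locally regular and each
$\rho_t$ has a positive smooth density, with $\rho$ and each of its spatial derivatives
bounded on $[0,1]\times\R^d$.
\end{defn}

A regular $X$ is a non-anticipating function of $(X_0,W)$, because $X-W$ solves an
ordinary differential equation with a locally Lipschitz field.

The first lemma bounds integrals of divergences along one or two solutions that share
their noise. For $\bx=(x_1,\dots,x_n)\in(\R^d)^n$, put $D=\sum_i\nabla_{x_i}$.

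\begin{lem}\label{lem:5.2}
Let $n\in\{1,2\}$, and let $\bX=(X^1,\dots,X^n)$ solve $dX^i_t=u^i(t,X^i_t)dt+dW_t$ on
$[a,b]\subset[0,1]$, with locally regular $u^i$. Let $\bX_a$ have density $p$, and let
$q$ be a probability density. Suppose that $\log p(\bX_a)$ and $\log q(\bX_b)$ are
integrable, and put
\[
 \Gamma=\E\log p(\bX_a)-\E\log q(\bX_b),\qquad U(t,\bx)=\sum_iu^i(t,x_i).
\]
Then every locally regular $\R^d$-valued field $F(t,\bx)$ satisfies
\[
 \E\sup_{a\le s\le b}\int_s^bD\cdot F(t,\bX_t)dt
 \le2\Gamma+C\Big(1+\E\int_a^b(|F|^2+|U|^2)(t,\bX_t)dt\Big).
\]
\end{lem}
\begin{proof}
We omit the argument $(t,\bX_t)$ and assume that the right-hand side is finite. Let
$S\ge0$ be the maximum of $\int_s^bD\cdot F\,dt$ over $s$ in a finite set
$\mathcal{T}\subset[a,b]$ that contains $b$. Put
\[
 T_0=\Big|\int_a^bU\cdot dW\Big|+\sup_s\Big|\int_s^bF\cdot dW\Big|
   +\int_a^b(|F|^2+|U|^2)dt,\qquad T=T_0+\log\frac{p(\bX_a)}{q(\bX_b)} .
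\]
It suffices to prove
\begin{equation}\label{eq:5.1}
 \E\,e^{S/2-T}\le2 .
\end{equation}
Indeed, Jensen's inequality then gives $\E S\le2\Gamma+2\E T_0+2\log2$. Doob's
inequality bounds $\E T_0$, and we let $\mathcal{T}$ increase to a dense set.

First suppose that the $u^i$ and $F$ vanish outside a ball in their space variables.
For each path of $W$, the system with drifts $u^i+F-U$ generates a flow of
diffeomorphisms of $(\R^d)^n$. The divergence of its drift is $D\cdot F$, so its
Jacobian determinant is $\exp\int D\cdot F\,dt$. Set
\[
 \Xi^F_{r,s}=\exp\Big(\int_r^sD\cdot F\,dt+\int_r^s(F-U)\cdot dW
 -\frac12\int_r^s|F-U|^2dt\Big).
\]
A change of variables along this flow, followed by Girsanov's theorem, gives
\begin{equation}\label{eq:5.2}
 \int\E_{r,\bx}\big[\Xi^F_{r,s}\,\psi(\bX_s)\big]d\bx=\int\psi\,d\bx,\qquad\psi\ge0,
\end{equation}
where $\E_{r,\bx}$ refers to the original system started from $\bx$ at time $r$. The
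same identity holds with $0$ in place of $F$.

Fix $\ell\ge0$. For $s\in\mathcal{T}$, let $A_s$ be the event that $s$ is the largest
point of $\mathcal{T}$ with $\int_s^bD\cdot F\,dt\ge\ell$. These events partition
$\{S\ge\ell\}$, and $A_s$ depends only on the path after time $s$. Apply the Markov
property at $s$, and \eqref{eq:5.2} on $[a,s]$ for both $0$ and $F$. We obtain
\begin{align*}
 \int\E_{a,\bx}\big[\Xi^0_{a,s}\Xi^F_{s,b}\,q(\bX_b)1_{A_s}\big]d\bx
 &=\int\E_{s,\bx}\big[\Xi^F_{s,b}\,q(\bX_b)1_{A_s}\big]d\bx\\
 &=\int\E_{a,\bx}\big[\Xi^F_{a,b}\,q(\bX_b)1_{A_s}\big]d\bx .
\end{align*}
By \eqref{eq:5.2}, the last terms sum over $s$ to at most $1$. On $A_s$ we have
$\Xi^0_{a,s}\Xi^F_{s,b}\ge e^{\ell-T_0}$. Hence
$\E[e^{-T}1_{\{S\ge\ell\}}]\le e^{-\ell}$ for every $\ell\ge0$. Since
$e^{S/2}=1+\frac12\int_0^Se^{\ell/2}d\ell$, this proves \eqref{eq:5.1}.

In general, cut off the $u^i$ and $F$ outside a large ball. This gives \eqref{eq:5.1}
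with the expectation restricted to the paths that stay in the ball. Monotone
convergence completes the proof.
\end{proof}

\begin{lem}\label{lem:5.3}
Let $X\in\cX_\Lambda$ be regular, $0<\delta<1$, $a=\delta^2$, and
$h\ge\min\{\log(1/\delta),\Ent^+(\rho_0)\}$. Let $p_x$ be the law of $X_a$ given
$X_0=x$. Then
\begin{gather}
 \E\Ent(p_{X_0})\le\Lambda+d\log(1/\delta),\label{eq:5.3}\\
 \Ent(\rho_a)\le C(\Lambda+h),\qquad
 \int_a^1\!\!\int\frac{|\nabla\rho|^2}{\rho}\,dx\,dt\le C(\Lambda+h).\label{eq:5.4}
\end{gather}
\end{lem}
\begin{proof}
The Gaussian density with covariance $\delta^2I$ is at most $\delta^{-d}$. So
\eqref{eq:5.3} follows from (F1), applied conditionally on $X_0$. By convexity,
$\Ent(\rho_a)$ obeys the same bound. Each $\log\rho_t(X_t)$ is integrable, since
$\rho_t$ is bounded and has a second moment. Lemma \ref{lem:5.2} on $[0,a]$, with
$n=1$, $F=0$ and $q=\rho_a$, gives $\Ent(\rho_a)\le\Ent(\rho_0)+C\Lambda$. This proves
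the first part of \eqref{eq:5.4}.

Now apply the lemma on $[a,1]$ with a standard Gaussian $q$. For smooth compactly
supported $F$,
\[
 -\int_a^1\!\!\int F\cdot\nabla\rho\,dx\,dt
 \le C(\Lambda+h)+C\int_a^1\!\!\int|F|^2\rho\,dx\,dt .
\]
Optimizing over $F$ gives the second part.
\end{proof}

\begin{prop}\label{prop:5.4}
The assertion of Theorem \ref{thm:3.1} for $\sd$ holds when $X$ and $X'$ are regular.
\end{prop}
\begin{proof}
We have $\E\|X-X'\|\le\delta+2\sqrt\Lambda$. So Jensen's inequality gives
\eqref{eq:3.1}, with no regularity, unless
\begin{equation}\label{eq:5.5}
 \delta\le1/2\quad\text{and}\quad\Lambda\le1/\delta .
\end{equation}
Assume \eqref{eq:5.5}. Put $a=\delta^2$ and $\Sigma=\Lambda+h\le2/\delta$. Below,
$\|\cdot\|_1$ and $\|\cdot\|_2$ are Lebesgue norms on $[a,1]\times\R^d$.

\medskip
Step (i). We first pass to a pair that has a joint density. On an extension of the
probability space, let $\tilde W$ be a Brownian motion that is independent of
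$\mathcal{F}$ on $[0,a]$ and has the same increments as $W$ on $[a,1]$. Let $Y$ be the
solution with control $u'$, initial value $X'_0$ and noise $\tilde W$. It has the law
of $X'$. Put
\[
 R(x,y)=\sqrt{\delta^2+|y-x|^2},\qquad R_t=R(X_t,Y_t),\qquad
 L=\E\sup_{0\le t\le1}\log(R_t/\delta)<\infty .
\]
We will prove
\begin{equation}\label{eq:5.6}
 L\le C\sqrt{\Lambda\Sigma}.
\end{equation}
The case $X=X'$ of this bound applies to the pair $(X',Y)$. Then \eqref{eq:3.1} follows
from the triangle inequality and the subadditivity of $\log(1+\cdot)$.

Since $\E\sup_{t\le a}|Y_t-X_t|\le C\delta\sqrt\Lambda$, we have
\begin{equation}\label{eq:5.7}
 \E\sup_{t\le a}\log(R_t/\delta)\le C\Lambda .
\end{equation}
On $[a,1]$ the noise cancels. With $c(x,y)=(y-x)/R^2$, which satisfies
$|c|\le1/R\le1/\delta$,
\begin{equation}\label{eq:5.8}
 \frac{d}{dt}\log R_t=c(X_t,Y_t)\cdot\big(u'(t,Y_t)-u(t,X_t)\big).
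\end{equation}

Given $\mathcal{F}$, the law of $Y_a$ is $p'_{X'_0}$. By the chain rule, the convexity
of $\Ent$ and Lemma \ref{lem:5.3}, the law of $(X_a,Y_a)$ has a density $p$ with
$\Ent(p)\le C\Sigma+d\log(1/\delta)$. It also has a second moment, so
$\log p(X_a,Y_a)$ is integrable. Take the probability density
$q(x,y)=c_d\,e^{-|x|^2/2}\,\delta R^{-d-1}$, where $c_d$ depends only on $d$. Then
\[
 -\log q=-\log c_d+|x|^2/2-d\log(1/\delta)+(d+1)\log(R/\delta).
\]
The terms $d\log(1/\delta)$ cancel, and the quantity $\Gamma$ of Lemma \ref{lem:5.2}
for $(X,Y)$ on $[a,1]$ satisfies
\begin{equation}\label{eq:5.9}
 \Gamma\le C\Sigma+(d+1)L .
\end{equation}

\medskip
Step (ii). Next we express the controls through functions in the unweighted space
$L^2$. Put
\[
 \epsilon=\delta^{d+2},\qquad g=\sqrt{\rho+\epsilon},\qquad f=m/g,
\]
and define $g',f'$ likewise. For every Borel function $k$,
\begin{equation}\label{eq:5.10}
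 \E\int_a^1\Big|\frac kg(t,X_t)\Big|^2dt\le\|k\|_2^2,\qquad
 \E\int_a^1\Big|\frac k{g'}(t,Y_t)\Big|^2dt\le\|k\|_2^2 .
\end{equation}
Moreover $\|f\|_2^2\le\Lambda$, and $\|\nabla g\|_2^2\le C\Sigma$ by \eqref{eq:5.4}.
Splitting at $|x|=1/\delta$ gives $\int\min(\rho_t,\epsilon)dx\le C\Lambda\delta^2$.
Since $u-f/g=u\epsilon/(\rho+\epsilon)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:5.11}
 \E\int_a^1\Big|u-\frac fg\Big|(t,X_t)dt
 \le\sqrt\Lambda\,\|\min(\rho,\epsilon)\|_1^{1/2}\le C\Lambda\delta .
\end{equation}
The same bounds hold for the primed objects along $Y$. So replacing $u,u'$ by
$f/g,f'/g'$ in \eqref{eq:5.8} produces an error whose absolute value has expected
integral at most $C\Lambda$.

We also need one smooth approximation of both $g$ and $g'$. Put $r=\delta^{4d+7}$ and
$\hat g=\sqrt{\rho*\eta_r+\epsilon}$. Take $N\ge8d+14$, so that
$\sd:=\sd(X,X')\le r^2$. By \eqref{eq:5.4},
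$\|\rho-\rho*\eta_r\|_1\le r\|\nabla\rho\|_1\le Cr\sqrt\Sigma$, and likewise for
$\rho'$. Also $\|(\rho-\rho')*\eta_r\|_1\le C\sd/r$. Since
$|\sqrt s-\sqrt t|^2\le|s-t|$,
\begin{equation}\label{eq:5.12}
 \|g-\hat g\|_2+\|g'-\hat g\|_2\le C\sqrt{r/\delta}=C\delta^{2d+3}.
\end{equation}

\medskip
Step (iii). We write the stretching rate as a divergence plus remainders. The time
variable is suppressed in this step. Put $v_\zeta=(x+y)/2+R\zeta$. For $w\in\{x,y\}$
and a smooth vector field $k$, define the following functions of $(x,y)$:
\[
 \cA k=\int k(v_\zeta)\eta(\zeta)d\zeta,\qquad
 \cB_wk=\int\!\!\int_0^1(v_\zeta-w)\,\big[c\cdot k(w+s(v_\zeta-w))\big]ds\,\eta(\zeta)d\zeta .
\]
We use $\cA$ for scalar functions too. A simultaneous translation of $x$ and $y$
changes neither $c$ nor $v_\zeta-w$. Integrating a derivative in $s$, we therefore get
\begin{equation}\label{eq:5.13}
 D\cdot\cB_wk=c\cdot(\cA k-k(w)).
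\end{equation}
When $\zeta$ has density $\eta$, we have $|v_\zeta-w|\le2R$. The point
$w+s(v_\zeta-w)$ then lies within $2sR$ of $w$ and has density at most $C(sR)^{-d}$.
Hence, for both choices of $w$,
\begin{equation}\label{eq:5.14}
 |\cA k|+|\cB_wk|\le C\,Mk(w),\qquad |\cA k-k(w)|\le CR\,M(\nabla k)(w).
\end{equation}
The field $F=\cB_xf/g(x)-\cB_yf'/g'(y)$ is locally regular. By \eqref{eq:5.13},
\begin{equation}\label{eq:5.15}
 c\cdot\Big(\frac{f'(y)}{g'(y)}-\frac{f(x)}{g(x)}\Big)
 =D\cdot F+V+\frac{c\cdot\cA(f'-f)}{g'(y)},
\end{equation}
where
\[
 V=\frac{\cB_xf\cdot\nabla g(x)}{g(x)^2}-\frac{\cB_yf'\cdot\nabla g'(y)}{g'(y)^2}
   +(c\cdot\cA f)\,\frac{g(x)-g'(y)}{g(x)g'(y)} .
\]
Put $k_0=|\nabla g|+|\nabla g'|+|g-g'|/\delta$. By \eqref{eq:5.12},
$\|k_0\|_2^2\le C\Sigma$. By \eqref{eq:5.14},
\[
 |g(x)-g'(y)|\le|g(x)-\cA g|+|\cA(g-g')|+|\cA g'-g'(y)|
 \le CR\,\big(Mk_0(x)+Mk_0(y)\big).
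\]
Also, $|\cA f|$ is bounded both by $C\,Mf(x)$ and by $C\,Mf(y)$. So the last term of
$V$ is at most
\[
 C\,\frac{Mk_0(x)}{g(x)}\,\frac{Mf(y)}{g'(y)}
 +C\,\frac{Mf(x)}{g(x)}\,\frac{Mk_0(y)}{g'(y)}
\]
in absolute value. Every term of $V$ is now bounded by products of two factors of the
form appearing in \eqref{eq:5.10}. The maximal inequality gives
\begin{equation}\label{eq:5.16}
 \E\int_a^1|F(t,X_t,Y_t)|^2dt\le C\Lambda,\qquad
 \E\int_a^1|V(t,X_t,Y_t)|dt\le C\sqrt{\Lambda\Sigma}.
\end{equation}

\medskip
Step (iv). Let $I_t$ be the integral over $[a,t]$ of the last term of \eqref{eq:5.15}
along $(X,Y)$. We use the closeness of the fluxes to show that, for large $N$,
\begin{equation}\label{eq:5.17}
 \E\sup_t|I_t|\le C\Lambda .
\end{equation}
Since $R\ge\delta$, we have $|\cA k|\le C\delta^{-d/2}\|k\|_{L^2(\R^d)}$ and
$|\cA k|\le C\delta^{-d}\|k\|_{L^1(\R^d)}$.

First replace $1/g'$ by $1/\hat g$ in $I_t$. We have
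$|1/g'-1/\hat g|\le\epsilon^{-1/2}|g'-\hat g|/g'$. By \eqref{eq:5.10}, the expected
supremum of the error is at most
\[
 C\delta^{-1-d/2}\epsilon^{-1/2}\sqrt\Lambda\,\|g'-\hat g\|_2 .
\]
Next replace $f'-f$ by $(m'-m)/\hat g$. We have
$|f-m/\hat g|\le\epsilon^{-1/2}|f|\,|g-\hat g|$, and likewise for $f'$. So this error
is at most
\[
 C\delta^{-1-d}\epsilon^{-1}\sqrt\Lambda\,\big(\|g-\hat g\|_2+\|g'-\hat g\|_2\big).
\]
By \eqref{eq:5.12}, both errors are at most $C\sqrt\Lambda$. What remains is
\[
 \hat I_t=\int_a^t\!\!\int\Theta_s(v)\cdot(m'_s-m_s)(v)\,dv\,ds,\qquad
 \Theta_s(v)=\frac{c(X_s,Y_s)\,\eta_{R_s}\big(v-(X_s+Y_s)/2\big)}
                  {\hat g(s,Y_s)\,\hat g(s,v)} .
\]
As functions of $(v,X_s,Y_s)$, the factors $c$, $\eta_R$ and $1/\hat g$ are bounded and
Lipschitz, with constants at most a fixed power of $1/\delta$. Moreover,
\[
 |\hat g(s,v)^2-\hat g(s',v)^2|\le Cr^{-d-1}\E|X_s-X_{s'}| .
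\]
By \eqref{eq:2.1} and \eqref{eq:5.5}, there is thus $N_1=N_1(d)$ such that $\Theta_s$
has supremum and Lipschitz constant at most $\delta^{-N_1}$, and
\[
 \E\sup_v|\Theta_s(v)-\Theta_{s'}(v)|\le\delta^{-N_1}\sqrt{|s-s'|}.
\]
Divide $[a,1]$ into $n$ equal intervals and freeze $\Theta$ at their left endpoints. On
each interval, or an initial part of it, the frozen integral pairs a bounded Lipschitz
function with an increment of $j'-j$. It is at most $C\delta^{-N_1}\sd$ for every
sample path, because $\sd$ is a supremum over all test functions. The freezing error
is bounded using \eqref{eq:2.1}. Altogether,
\[
 \E\sup_t|\hat I_t|\le C\delta^{-N_1}\big(n\,\sd+\sqrt{\Lambda/n}\big).
\]
Take $n=\lceil\delta^{-2N_1}\rceil$ and $N=\max(3N_1,8d+14)$. This proves
\eqref{eq:5.17}.

\medskip
Step (v). Let $0<\kappa\le1$. Write $\int_a^t=\int_a^1-\int_t^1$, and apply Lemma
\ref{lem:5.2} to $(X,Y)$ with the fields $F/\kappa$ and $-F/\kappa$. By \eqref{eq:5.9}
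and \eqref{eq:5.16},
\[
 \E\sup_t\int_a^tD\cdot F\,ds\le4\kappa\Gamma+\frac{C\Lambda}\kappa
 \le4\kappa(d+1)L+C\kappa\Sigma+\frac{C\Lambda}\kappa .
\]
Combine this with \eqref{eq:5.7}, \eqref{eq:5.8}, \eqref{eq:5.11} and
\eqref{eq:5.15}--\eqref{eq:5.17}. We get
\[
 L\le4\kappa(d+1)L+C\Big(\kappa\Sigma+\frac\Lambda\kappa+\sqrt{\Lambda\Sigma}\Big).
\]
The choice $\kappa=\sqrt{\Lambda/\Sigma}\big/(8(d+1))$ gives \eqref{eq:5.6}.
\end{proof}

\begin{proof}[Proof of Proposition $\ref{prop:3.2}$]
For $\tau>0$, let $\rho^\tau$ and $m^\tau$ be the convolutions of $\rho$ and $m=u\rho$
with the centered Gaussian law of covariance $\tau^2I$. Put
$u^\tau=m^\tau/\rho^\tau$. The family $\{\rho_t\}$ is tight, so $\rho^\tau$ is locally
bounded below uniformly in $t$. Hence $u^\tau$ is locally regular. The pair
$(\rho^\tau,u^\tau)$ satisfies \eqref{eq:3.3}, and
$\int|u^\tau|^2d\rho^\tau_t\le\int|u|^2d\rho_t$ by Jensen's inequality.

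Enlarge $\mathcal{F}_0$ by an independent standard Gaussian vector $G$. By (F3) and
uniqueness for locally Lipschitz fields, the solution $X^\tau$ with control $u^\tau$
and initial value $\xi+\tau G$ does not explode and has marginals $\rho^\tau$. It is
regular, and for $\tau\le1$ it lies in a fixed $\cX_\Lambda$. As $\tau,\tau'\to0$, both
$\sd(X^\tau,X^{\tau'})$ and $\E|X^\tau_0-X^{\tau'}_0|$ tend to $0$. By Proposition
\ref{prop:5.4}, for every $\delta\in(0,1)$ and $\varepsilon>0$,
\[
 \limsup_{\tau,\tau'\to0}\PP(\|X^\tau-X^{\tau'}\|>\varepsilon)
 \le\frac{C\sqrt{\Lambda(\Lambda+\log(1/\delta))}}{\log(1+\varepsilon/\delta)} .
\]
The right-hand side tends to $0$ with $\delta$. So $X^\tau$ converges in probability
to a continuous process $X$ with $X_0=\xi$ and marginals $\rho_t$. By the same
estimate, the limit is unchanged when $G$ is replaced by an independent copy. Hence
$X_t$ is almost surely a function of $\xi$ and $\{W_s\}_{s\le t}$.

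For a bounded Lipschitz field $\varphi(t,x)$, Fatou's lemma gives
\begin{align*}
 \E\sup_t\Big|X_t-\xi-W_t-\int_0^t\varphi(s,X_s)ds\Big|
 &\le\liminf_{\tau\to0}\int_0^1\!\!\int|m^\tau-\varphi\rho^\tau|\,dx\,dt\\
 &\le\int_0^1\!\!\int|u-\varphi|\,d\rho_t\,dt .
\end{align*}
Letting $\varphi\to u$ in $L^1(\rho_t\,dt)$ shows that $X$ solves \eqref{eq:1.1}.
Finally, let $\tilde X$ be another controlled diffusion with the same control and
initial value. By (F2), $(\tilde X,W)$ has the law of $(X,W)$. So $\tilde X$ is the
same function of $(\xi,W)$ as $X$.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{thm:3.1}$]
By It\^o's formula, the marginals of $X$ and of $X'$ satisfy \eqref{eq:3.3}. By the
preceding proof, $X$ and $X'$ are the limits in probability of their regularizations
$X^\tau$ and $X'^\tau$, which we build with the same $G$. For small $\tau$ these lie in
$\cX_{2\Lambda}$, and $X^\tau_0-X'^\tau_0=X_0-X'_0$. Convolution increases neither
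$\|\cdot\|_*$ nor $\Ent$. Hence Proposition \ref{prop:5.4} applies to
$(X^\tau,X'^\tau)$, and Fatou's lemma gives \eqref{eq:3.1}.

For the other distances we may again assume \eqref{eq:5.5}. Then $C\Lambda$ is at most
a fixed power of $1/\delta$. By Proposition \ref{prop:2.1} and $\beta\le2\cW$, there is
$N'$ such that a bound $\delta^{N'}$ on $\beta$, on $\cW$, or under (A2) on $\gamma_K$,
implies $\sd\le\delta^N$. This completes the proof.
\end{proof}

\end{document}
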